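# $H^\infty$ Performance of Interval Systems under a Dynamic Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unity feedback, the largest $H^\infty$ norm of the sensitivity function of a strictly proper interval plant is attained at a Kharitonov plant. We ask for which fixed proper controllers the sixteen Kharitonov plants still give some bound on this norm, valid for all such interval plants. The answer is a necessary and sufficient phase condition. It fails for PI, lead and lag controllers, although the sixteen plants decide robust stability for these. For a PI controller with a left half plane zero, we find the best possible bound at each frequency. Among controllers without poles in the open right half plane, we determine those for which the vertex test is exact.

## 1 Introduction

Kharitonov's theorem [1] reduces the stability of a real interval polynomial to that of four vertices, and much work has gone into carrying this reduction over to feedback loops. For an arbitrary fixed controller, stability and worst-case sensitivity of an interval plant can be tested on thirty-two segments [2, 3]. For a first-order controller, Barmish, Hollot, Kraus and Tempo [4] showed that the sixteen Kharitonov plants decide stability. Rantzer [5] found the phase condition behind such results. Vertex results for the $H^\infty$ norm appear in [6, 7, 8], and Wang [9] showed that under unity feedback twelve of the sixteen plants give the largest sensitivity norm. Rantzer's criterion for complex polynomials extends the equality, with sixteen plants, to controllers whose numerator and denominator have nonincreasing phase. The usual compensators are not of this kind. Even so, one might expect that plants which decide stability also give some guaranteed margin of stability.

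This paper determines when they do. Let $M$ be the worst sensitivity norm over a strictly proper interval plant, and $M_K$ the worst over its sixteen Kharitonov plants. For a fixed proper controller we prove the following.

* $M$ can be bounded in terms of $M_K$ if and only if the numerator and denominator of the controller satisfy Rantzer's condition and have nonincreasing phase near $\omega=0$ and $\omega=\infty$. The bound is then linear, with an explicit constant independent of the plant order (Theorems 2.1 and 2.2).
* If the controller has no pole in the open right half plane, then $M=M_K$ for all interval plants exactly when its poles are imaginary and its numerator has nonincreasing phase (Theorem 2.3). With unstable poles, equality can hold without this phase condition (Example 2.1).
* For $k_p(s+a)/s$ with $a>0$, every member satisfies $|S(j\omega)|\le M_K\sqrt{1+\max(\omega/a,a/\omega)^2}$, and this factor is best possible at every $\omega>0$. In particular, a robustly stable loop can have $M_K$ arbitrarily close to $1$ and $M$ arbitrarily large (Theorem 2.4).

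Lemmas 2.1 and 2.2 are known. The upper bound also uses the familiar replacement of a complex gain by a real all-pass function [10]. The lower bounds come from moving an uncertain resonance between two positions at which it nearly cancels.

## 2 Main Results

Let $H$ be the set of real or complex polynomials whose zeros all have negative real part. Let $K_g$ and $K_f$ be real interval polynomials of orders $m<n$, where the leading interval of $K_f$ excludes $0$. If the intervals of $K_f$ are $[\underline a_i,\overline a_i]$, its four Kharitonov polynomials combine one of the even parts

$$\underline a_0+\overline a_2s^2+\underline a_4s^4+\cdots,\qquad \overline a_0+\underline a_2s^2+\overline a_4s^4+\cdots$$

with one of the two odd parts formed in the same way. Those of $K_g$ are defined likewise, and the quotients $g/f$ are the sixteen *Kharitonov plants*. On a *Kharitonov segment*, one of $g,f$ is a fixed Kharitonov polynomial, and the other runs between two Kharitonov polynomials that share their even or their odd part.

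Fix a nonzero proper controller $C=u/v$, with $u,v$ real and coprime, and put $n_c=\deg v$. For a plant $g/f$, write

$$p=ug+vf,\qquad S=vf/p ,$$

and set $\|S\|_\infty=\infty$ if $p\notin H$. Let $M$ be the supremum of $\|S\|_\infty$ over the family, and $M_K\ge1$ its maximum over the Kharitonov plants. Define

$$\kappa(C)=\sup M/M_K ,$$

taken over all interval plants, of all orders, with $M_K<\infty$.

For a nonzero polynomial $h$, write $h(j\omega)$ as a real function times $e^{j\eta_h(\omega)}$, with $\eta_h$ real and analytic. Put

$$\nu_h(\omega)=\omega\,\eta_h'(\omega),\qquad \theta_h(\omega)=\operatorname{dist}\bigl(\eta_h(\omega),\tfrac\pi2\mathbb Z\bigr)\in[0,\tfrac\pi4].$$

Thus $\nu_h=\omega\operatorname{Re}(h'/h)(j\omega)$ is rational, and $\sin\theta_h\cos\theta_h=\frac12|\sin2\eta_h|$. Neither $\nu_h$ nor $\theta_h$ changes when $h$ is multiplied by a nonzero real polynomial that is even or odd. We use two conditions, the first of which is Rantzer's:

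**(R)** $\nu_h(\omega)\le\sin\theta_h(\omega)\cos\theta_h(\omega)$ for all $\omega>0$.

**(E)** $\nu_h(\omega)\le0$ for all sufficiently small and all sufficiently large $\omega>0$.

At a frequency where the inequality in (R) holds, put $\tau_h=\nu_h/\sin\theta_h$ if $\nu_h>0$, and $\tau_h=0$ otherwise. In the first case $\theta_h>0$ and $\tau_h\le\cos\theta_h<1$.

**Lemma 2.1** [2, 11]

For $\omega\ge0$ and $c_1,c_2\in\mathbb C$, the set $c_1K_g(j\omega)+c_2K_f(j\omega)$ is compact and convex. Each of its boundary points equals $c_1g(j\omega)+c_2f(j\omega)$ for a plant on a Kharitonov segment.

Indeed, this set is the sum of two rectangles, and each boundary point is the sum of a vertex of one and a point on a side of the other.

**Lemma 2.2** [5]

Let $p_0,p_1\in H$ be nonconstant, $D=p_1-p_0$ and $\omega>0$. If the segment $[p_0(j\omega),p_1(j\omega)]$ contains $0$, then $\nu_D(\omega)>0$. If in addition $p_0,p_1$ are real and of degree at least two, then $\nu_D>\sin\theta_D\cos\theta_D$ at $\omega$.

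Proof: At $j\omega$ we have $p_0=-\lambda D$ and $p_1=(1-\lambda)D$ for some $\lambda\in(0,1)$. So the three phases agree modulo $\pi$, and

$$\nu_D=\lambda\nu_{p_0}+(1-\lambda)\nu_{p_1}>0 .$$

A real Hurwitz polynomial of degree one has $\nu=\frac12|\sin2\eta|$. For $q=s^2+bs+c$ with $b,c>0$,

$$\nu_q=\frac{b\omega(c+\omega^2)}{|q(j\omega)|^2}>\frac{b\omega|c-\omega^2|}{|q(j\omega)|^2}=\tfrac12|\sin2\eta_q| .$$

The second claim follows by factoring $p_0,p_1$ and using the subadditivity of $|\sin|$. ∎

The next lemma turns this exclusion of the origin into an estimate of the distance from it.

**Lemma 2.3**

Let $p_0,p_1\in H$ be real and nonconstant, and let $D=p_1-p_0$. Let $N$ be a real polynomial with $|N|\le\min(|p_0|,|p_1|)$ on the imaginary axis. Suppose that, for some $\omega>0$, the segment $\Sigma=[p_0(j\omega),p_1(j\omega)]$ meets the disc $|z|<|N(j\omega)|$. Then $\nu_D(\omega)>0$.

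Suppose further that $p_0,p_1$ have degree at least two and that $\nu_D\le\sin\theta_D\cos\theta_D$ at $\omega$. Let $\delta|N(j\omega)|$ be the distance from $0$ to the line through $\Sigma$. Then, at $\omega$,

$$\delta\ge\sqrt{1-\tau_D^2},\qquad \delta\ge|\sin(\eta_N-\eta_D)|,\qquad \sin\theta_N<\tau_D. \tag{1}$$

Proof: Let $\tilde N$ be either $N(s)$ or $N(-s)$. By the maximum principle, $|\tilde N/p_i|\le1$ on the closed right half plane, including infinity. So for complex $|t|<1$, the polynomial $p_i-t\tilde N$ is Hurwitz and has the degree of $p_i$. Lemma 2.2 gives the first claim.

Now write $\nu=\nu_D(\omega)$, and choose $\varphi\in(0,\pi/2)$ with $\varphi\equiv\eta_D \pmod{\pi/2}$. Define $\alpha_1,\alpha_2\in(0,\pi/2)$ by

$$\sin\alpha_1=\nu/\cos\varphi,\qquad \cos\alpha_2=\nu/\sin\varphi .$$

Then $\alpha_1\le\varphi\le\alpha_2$, and both $\alpha_1$ and $\pi/2-\alpha_2$ are at most $\arcsin\tau_D$. We claim that

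$$t\,e^{j(\varphi-\alpha)}\tilde N(j\omega)\notin\Sigma\qquad\text{for }-1<t<1,\ \ \alpha_1\le\alpha\le\alpha_2 . \tag{2}$$

For $\alpha=\varphi$, apply Lemma 2.2 to the real polynomials $p_i-t\tilde N$. For $\alpha\neq\varphi$, choose $\beta\in(0,\pi/2)$ with $2\beta\equiv\alpha-\varphi\pmod\pi$, and put $b=\omega\cot\beta$. The real polynomials

$$q_i=(b+s)p_i-t(b-s)\tilde N$$

are Hurwitz, and their difference $D_1=(b+s)D$ satisfies, at $\omega$,

$$\sin\theta_{D_1}\cos\theta_{D_1}-\nu_{D_1}
=\tfrac12\sin(\alpha+\varphi)-\tfrac12|\sin(\alpha-\varphi)|-\nu
=\min(\sin\alpha\cos\varphi,\ \cos\alpha\sin\varphi)-\nu\ge0 .$$

By Lemma 2.2, $0\notin[q_0(j\omega),q_1(j\omega)]$. Since $(b-j\omega)/(b+j\omega)=\pm e^{j(\varphi-\alpha)}$, this proves (2).

The ends of $\Sigma$ lie outside the open disc, so $\Sigma$ contains the whole intersection of its line with the disc. The line therefore misses the open diameters in (2), which gives

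$$\delta\ge\max_\pm|\sin(\varphi-\alpha\pm\eta_N-\eta_D)|=\cos(\alpha-\psi),\qquad \alpha_1\le\alpha\le\alpha_2 .$$

Here $\psi$ is one of $\theta_N$ and $\pi/2-\theta_N$, and does not depend on $\alpha$. Taking $\alpha$ nearest to $\psi$ gives the first inequality in (1), and taking $\alpha=\varphi$ gives the second. Since $\delta<1$, we must have $\psi\notin[\alpha_1,\alpha_2]$, which gives the third. ∎

We turn to the construction of bad interval plants. Call $(h,k)$ an *admissible pair* if $h,k$ are nonzero coprime real polynomials, equipped with degree bounds $d_h\ge\deg h$ and $d_k\ge\deg k$ of which at least one is attained. With $X=s^2+\omega_0^2$, consider real polynomials satisfying

$$p=hx+kXy,\qquad \deg x\le d-d_h,\qquad \deg y\le d-d_k-2 . \tag{3}$$

Suppose that $d=d_h+d_k+2$, $\omega_0\ge0$ and $h(j\omega_0)\ne0$. Then the kernel of $(x,y)\mapsto p$ is spanned by $(kX,-h)$. Counting dimensions, we see that this map is onto the real polynomials of degree at most $d$. By adding a kernel element we can always arrange $y(j\omega_0)\neq0$.

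A *seed* of degree $d$ for $(h,k)$ at $\omega_0>0$ is a solution of (3), for any $d$, such that

$$p\in H,\qquad \deg p=d,\qquad (ky)(j\omega_0)\ne0,\qquad \eta_p(\omega_0)\equiv\eta_h(\omega_0)\pmod{\pi/2}.$$

To a seed we attach

$$R=\frac{kXy}{p},\qquad \Lambda=\frac{\omega_0|R'(j\omega_0)|}{|\nu_p(\omega_0)-\nu_h(\omega_0)|}
=\frac{2\omega_0^2\,|(ky/p)(j\omega_0)|}{|\nu_p(\omega_0)-\nu_h(\omega_0)|}\in(0,\infty].$$

The pairs $(u,v)$ and $(v,u)$ are admissible with $d_u=n_c+1$ and $d_v=n_c$. A seed for $(u,v)$ is a stabilized plant $x/(Xy)$, with $R=S$. A seed for $(v,u)$ is a stabilized plant $Xy/x$, with $R=1-S$. In both cases the plant is strictly proper and has order $d-n_c$.

**Lemma 2.4**

Given a seed for $(u,v)$ or $(v,u)$, there are interval plants of order $d-n_c+2$, with a single uncertain coefficient parametrized by $\lambda\in[-\varepsilon,\varepsilon]$, that have the following properties. Both ends are stabilized for small $\varepsilon$. Moreover, if $R_\lambda$ denotes $S$ or $1-S$ respectively, then

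$$\limsup_{\varepsilon\to0}\|R_{\pm\varepsilon}\|_\infty\le\|R\|_\infty,\qquad \liminf_{\varepsilon\to0}\ \sup_\lambda|R_\lambda(j\omega_0)|\ge\Lambda .$$

Proof: The number $x(j\omega_0)=(p/h)(j\omega_0)$ is nonzero and is real or imaginary. Hence $x=x_0+Xx_1$, where $x_0$ is a monomial of degree $0$ or $1$. Put $r=hx_1+ky$, so that $p=hx_0+Xr$. Differentiating the phase of $hx_0/p=1-Xr/p$ at $\omega_0$ gives $\nu_h-\nu_p=2\omega_0^2\operatorname{Im}(r/p)$. Therefore

$$\Lambda=\frac{|ky/p|}{|\operatorname{Im}(r/p)|}\quad\text{at } s=j\omega_0 . \tag{4}$$

Replace the two plant polynomials $x$ and $Xy$ by

$$x_\lambda=(X+\varepsilon^3s)x-\varepsilon^2x_1+\lambda x_0\qquad\text{and}\qquad (X^2-\varepsilon^2)y .$$

For $\lambda=t\varepsilon^2$, substitution gives

$$R_\lambda=\frac{ky/p}{r/p-t-j\varepsilon\omega_0}\quad\text{at } s=j\omega_0 .$$

Choosing $t=\operatorname{Re}(r/p)(j\omega_0)$ proves the second inequality.

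At the ends, $x_{\pm\varepsilon}=(X\pm\varepsilon)(x\mp\varepsilon x_1)+\varepsilon^3sx$. So the closed-loop polynomial equals $(p\mp\varepsilon r)(X\pm\varepsilon+\varepsilon^3sT)$, and

$$R_{\pm\varepsilon}=\tilde R\,\frac{Z}{Z+\varepsilon^3T},\qquad\text{where}\quad \tilde R=\frac{k(X\mp\varepsilon)y}{p\mp\varepsilon r},\quad T=\frac{hx}{p\mp\varepsilon r},\quad Z=\frac{X\pm\varepsilon}{s}.$$

For small $\varepsilon$ we have $p\mp\varepsilon r\in H$. On the closed right half plane, $\tilde R\to R$ and $T\to1-R$ uniformly, and $\operatorname{Re}Z\ge0$.

Fix $\sigma\in(0,1)$. Since $R(\pm j\omega_0)=0$, the points $\pm j\omega_0$ have a neighbourhood $U$ in the closed right half plane on which $\operatorname{Re}T>\sigma|T|$ for all small $\varepsilon$. On $U$ we thus have $Z+\varepsilon^3T\neq0$. At the points of $U$ on the imaginary axis, $Z$ is imaginary, so $|Z+\varepsilon^3T|\ge\sigma|Z|$. On the rest of the closed half plane, $\varepsilon^3T/Z\to0$ uniformly. Hence both ends are stabilized, and $\limsup\|R_{\pm\varepsilon}\|_\infty\le\|R\|_\infty/\sigma$. Let $\sigma\to1$. ∎

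The next lemma allows us to disregard imaginary zeros when looking for seeds.

**Lemma 2.5**

Let $(h,k)$ have a seed of degree $d_h+d_k+2$ at $\omega_0$. Let $w$ be a real polynomial with only imaginary zeros and $w(j\omega_0)\ne0$. Multiply $h$ or $k$ by $w$, raise its degree bound by $\deg w$, and suppose that the new pair is admissible. Then the new pair has seeds of degree $d_h+d_k+2+\deg w$ at $\omega_0$ such that $\Lambda_\epsilon\to\Lambda$ as $\epsilon\to0$, and

$$\limsup\|R_\epsilon\|_\infty\le\|R\|_\infty\ \text{ for }(h,wk),\qquad \limsup\|R_\epsilon\|_\infty\le\|R\|_\infty+2\ \text{ for }(wh,k).$$

Proof: For $\epsilon>0$ let $w_\epsilon(s)=w(s+\epsilon)\in H$. Add to $p$ a real polynomial of degree at most one so that the result $p_\epsilon$ satisfies $w_\epsilon p_\epsilon=wp$ at $j\omega_0$. Then $p_\epsilon\to p$. As $w$ is even or odd, $w_\epsilon p_\epsilon$ has the phase required of a seed. We have

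$$wp=h(wx)+(wk)Xy=(wh)x+kX(wy).$$

By surjectivity, $w_\epsilon p_\epsilon$ has representations (3) for the new pair that converge to the corresponding one of these two. They are seeds for small $\epsilon$, and $\Lambda_\epsilon\to\Lambda$. In the first case $R_\epsilon=(w/w_\epsilon)\,kXy_\epsilon/p_\epsilon$ with $y_\epsilon\to y$. In the second case $1-R_\epsilon=(w/w_\epsilon)\,hx_\epsilon/p_\epsilon$ with $x_\epsilon\to x$. The bounds follow because $|w/w_\epsilon|\le1$ on the axis. ∎

**Lemma 2.6**

If $(h,k)$ is admissible and $h$ violates (R) or (E), then there is a sequence of seeds of degree $d=d_h+d_k+2$ with $\|R\|_\infty$ bounded and $\Lambda\to\infty$.

Proof: We treat three cases. They are exhaustive because $\nu_h$ is rational.

*Case 1: (R) fails.* It then fails on an interval on which $\eta_h$ increases strictly. Choose $\omega_0$ there with $(hk)(j\omega_0)\ne0$ and $\theta_h(\omega_0)>0$. For $\rho>0$ and $\phi\in(0,\pi/2)$, the Hurwitz polynomial

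$$q=X+\rho\bigl(\cos\phi+(s/\omega_0)\sin\phi\bigr)$$

has phase $\phi$ at $\omega_0$, and $\nu_q(\omega_0)=\sin\phi\cos\phi+2\omega_0^2\rho^{-1}\sin\phi$. So every pair $(\phi,\nu)$ in the open region $0<\phi<\pi/2$, $\nu>\sin\phi\cos\phi$ occurs. For small $c>0$ we can therefore choose $q$ so that $p=q\,(1+cs)^{d-2}$ satisfies $\eta_p\equiv\eta_h\pmod{\pi/2}$ and $\nu_p=\nu_h$ at $\omega_0$. Solving (3) with $y(j\omega_0)\ne0$ gives a seed with $\Lambda=\infty$.

*Case 2: (R) holds and $\nu_h>0$ for all small $\omega>0$.* By Lemma 2.5, with $w$ a power of $s$, we may assume $h(0)k(0)\neq0$. We can then take $\eta_h$ odd, with $\eta_h(\omega)\sim c_0\omega^l$ and $c_0>0$. Condition (R) forces $l=1$. For small $\omega_0$ put

$$p=(1+cs)^d,\qquad c=\omega_0^{-1}\tan\bigl(\eta_h(\omega_0)/d\bigr),$$

so that $\eta_p(\omega_0)=\eta_h(\omega_0)$, and $c\to c_0/d$ as $\omega_0\to0$. We have $\eta_p(\omega)-\eta_h(\omega)=\omega\Psi(\omega^2,c)$, where $\Psi$ is analytic near $(0,c_0/d)$ and vanishes at $(\omega_0^2,c)$. Hence

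$$\nu_p(\omega_0)-\nu_h(\omega_0)=2\omega_0^3\,\partial_1\Psi(\omega_0^2,c)=O(\omega_0^3).$$

The map in (3) is onto at $\omega_0=0$ as well. So we can choose solutions that converge, as $\omega_0\to0$, to a solution with $y(0)\ne0$. For these seeds $\|R\|_\infty$ is bounded, and $\Lambda$ is at least a positive constant times $1/\omega_0$.

*Case 3: (R) holds and $\nu_h>0$ for all large $\omega$.* The pair $s^{d_h}h(1/s)$, $s^{d_k}k(1/s)$ is admissible with the same bounds. This reversal replaces $\nu_h(\omega),\theta_h(\omega)$ by $\nu_h(1/\omega),\theta_h(1/\omega)$, so Case 2 applies to the reversed pair. Substituting $1/s$ in (3) and multiplying by $s^d$ turns its seeds at $\omega_0$ into seeds for $(h,k)$ at $1/\omega_0$. This changes neither $\|R\|_\infty$ nor $\Lambda$. ∎

We can now bound the sensitivity of the whole family, frequency by frequency.

**Theorem 2.1**

Suppose that $u$ and $v$ satisfy (R), and that $M_K<\infty$. Then every plant in the family is stabilized, and its sensitivity function satisfies

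$$|S(j\omega)|\le M_K\max\left\{\frac1{\sqrt{1-\tau_u(\omega)^2}},\ \sqrt{\frac{1+\tau_v(\omega)}{1-\tau_v(\omega)}}\right\},\qquad\omega>0 . \tag{5}$$

Proof: Put

$$W(\omega,z)=u(j\omega)K_g(j\omega)+(1-z)v(j\omega)K_f(j\omega).$$

These convex sets vary continuously, so an interior point stays inside under small changes of $(\omega,z)$. Along a Kharitonov segment, $p$ moves in a direction $D=uq$ or $D=vq$, with $q$ even or odd. Thus $(\nu_D,\theta_D)$ is $(\nu_u,\theta_u)$ or $(\nu_v,\theta_v)$. Whenever $\nu_D>0$ we have $n_c\ge1$, and hence $\deg p\ge2$. So the degree hypotheses of Lemmas 2.2 and 2.3 hold when they are needed.

The stability assertion is known [2, 5], and we recall the argument. If it failed, the zero exclusion principle would give a largest $\omega\ge0$ with $0\in W(\omega,0)$. There $0$ is a boundary point, so $p(j\omega)=0$ somewhere on a Kharitonov segment. For $\omega>0$ this contradicts Lemma 2.2 and (R). For $\omega=0$ it is impossible, because both ends have constant terms of the same sign.

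Now fix $\omega>0$, and let $\mu$ be the maximum of $|S(j\omega)|$ over the family. We may assume $\mu>M_K$. We have $0\in W(\omega,z)$ exactly when $zS(j\omega)=1$ for some member. Hence $0$ is a boundary point of $W(\omega,z)$ for some $z$ with $|z|=1/\mu$. By Lemma 2.1, $\mu$ is attained on a Kharitonov segment. Let $p_0,p_1$ be the closed-loop polynomials of its ends.

If $f$ is fixed on this segment, Lemma 2.3 with $N=vf/M_K$ gives $M_K/\mu\ge\sqrt{1-\tau_u^2}$.

If $g$ is fixed, put $G=ug$ and $\zeta=p/G$, so that $S=1-1/\zeta$. For any $\gamma>1$,

$$|S|<\gamma\iff\Bigl|\zeta+\frac1{\gamma^2-1}\Bigr|>\frac{\gamma}{\gamma^2-1},$$

and the same holds with equalities. Take $\gamma\in(M_K,\mu)$, and put

$$\hat p_i=p_i+\frac{G}{\gamma^2-1},\qquad N=\frac{\gamma G}{\gamma^2-1}.$$

Then $|\hat p_i|>|N|$ on the closed right half plane, so $\hat p_i\in H$. Since $\mu>\gamma$, Lemma 2.3 applies to $\hat p_0,\hat p_1,N$.

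The values $\zeta(j\omega)$ on the segment lie on a line at distance $\delta\gamma/(\gamma^2-1)$ from $-1/(\gamma^2-1)$. This line passes within $\mu/(\mu^2-1)$ of $-1/(\mu^2-1)$. By (1), the sine of its angle with the real axis is at most $\delta$. Therefore

$$\frac{\delta\gamma}{\gamma^2-1}\le\frac{\mu}{\mu^2-1}+\delta\Bigl(\frac1{\gamma^2-1}-\frac1{\mu^2-1}\Bigr).$$

Solving for $\delta$, and using $(\gamma-1)(\mu^2-\gamma^2)\ge0$, we get

$$\sqrt{1-\tau_v^2}\le\delta\le\frac{\mu(\gamma+1)}{\mu^2+\gamma}\le\frac{2\mu\gamma}{\mu^2+\gamma^2}.$$

Hence $\tau_v\ge(\mu^2-\gamma^2)/(\mu^2+\gamma^2)$, that is, $\mu^2/\gamma^2\le(1+\tau_v)/(1-\tau_v)$. Let $\gamma\to M_K$. ∎

The next theorem answers the question of the introduction.

**Theorem 2.2**

For a nonzero proper controller $C=u/v$, the following are equivalent.

1. $\kappa(C)<\infty$.
2. For every finite $\gamma$, $M$ is bounded over all interval plants with $M_K\le\gamma$.
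3. Both $u$ and $v$ satisfy (R) and (E).

If they fail, then 2 already fails for plants of order $n_c+5$ with one uncertain coefficient.

Proof: Clearly 1 implies 2.

Suppose that 3 fails. Apply Lemma 2.6 to $(u,v)$ or $(v,u)$, where $d=2n_c+3$, and then apply Lemma 2.4 to each seed. The Kharitonov plants of each resulting family are its two ends, and $|S|$ differs from $|R_\lambda|$ by at most $1$. So we obtain families of order $n_c+5$ with $M_K$ bounded and $M\to\infty$.

Suppose that 3 holds, and let $h$ be $u$ or $v$. By (E), the set $\{\omega>0:\nu_h(\omega)>0\}$ is a finite union of intervals with compact closure in $(0,\infty)$. On each of them $\theta_h>0$, and (R) says that

$$\left|\frac{d\log|\tan\eta_h|}{d\log\omega}\right|\le1 .$$

So $\theta_h$ is bounded away from $0$ there, and $\sup\tau_h<1$. Now (5) gives 1. ∎

If $h$ has a zero in the open left half plane and none in the open right half plane, then $\nu_h>0$ for all $\omega>0$, and (E) fails. Thus $\kappa(C)=\infty$ for the usual PI, lead, lag and filtered PID controllers, and even for $1/(1+\epsilon s)$ with arbitrarily small $\epsilon>0$. Real polynomials of degree at most one satisfy (R). So for first-order controllers the bad families are robustly stable, by Theorem 2.1.

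**Theorem 2.3**

Suppose that $C$ has no pole in the open right half plane. Then $\kappa(C)=1$ if and only if all poles of $C$ lie on the imaginary axis and $\nu_u(\omega)\le0$ for all $\omega>0$.

Proof: Sufficiency follows from (5). A pole in the open left half plane gives $\kappa(C)=\infty$, as just noted. It remains to show that $\kappa(C)>1$ when $v$ has only imaginary zeros and $\nu_u(\omega_0)>0$ for some $\omega_0>0$. After moving $\omega_0$ slightly, we have $(uv)(j\omega_0)\neq0$ and $\theta_u(\omega_0)>0$.

Let $y=(1+cs)^{n_c+1}$, and let $\phi(\omega)$ be the phase of $\pm(u/y)(j\omega)$. Choose the sign and a small $c>0$ so that $\phi'(\omega_0)>0$ and $\phi_0=\phi(\omega_0)\in(0,\pi)\setminus\{\pi/2\}$. Put $x=\pm\epsilon$, with the same sign, and $p=ux+Xy$. The zero of $p$ near $j\omega_0$ is

$$j\omega_0+\frac{j\epsilon}{2\omega_0}\,|(u/y)(j\omega_0)|\,e^{j\phi_0}+O(\epsilon^2),$$

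so $p\in H$ for small $\epsilon>0$. This is a seed of degree $n_c+3$ for the pair $(u,1)$, with bounds $(n_c+1,0)$. By (4), $\Lambda=1/\sin\phi_0>1$. Near $\omega_0$,

$$\frac1{R(j\omega)}=1+\frac{\epsilon\,|(u/y)(j\omega)|\,e^{j\phi(\omega)}}{\omega_0^2-\omega^2}.$$

Fix a small neighbourhood of $\omega_0$. In it, $|R|\le1$ where $(\omega_0-\omega)\cos\phi_0\ge0$. On the other side of $\omega_0$ we have $|R|\le1/\sin\phi(\omega)<\Lambda$, because $\phi$ increases. For $\omega\ge0$ outside the neighbourhood, $R\to1$ uniformly as $\epsilon\to0$. Hence $\|R\|_\infty<\Lambda$ for small $\epsilon$. Lemma 2.5 with $w=v$, followed by Lemma 2.4, gives $\kappa(C)\ge\Lambda/\|R\|_\infty>1$. ∎

For PI control, the bound (5) cannot be improved at any frequency.

**Theorem 2.4**

Let $C=k_p(s+a)/s$ with $k_p\ne0$ and $a>0$. For every $\omega_0>0$,

$$\sup\frac{|S(j\omega_0)|}{M_K}=\sqrt{1+\max\Bigl(\frac{\omega_0}{a},\frac a{\omega_0}\Bigr)^2}, \tag{6}$$

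where the supremum is over all members of all interval plants with $M_K<\infty$. It is approached, with $M_K\to1$, by robustly stabilized fifth-order interval plants having one uncertain coefficient.

Proof: Absorb $k_p$ into the plant. Then $\eta_u=\arctan(\omega/a)$, $\tau_u=\cos\theta_u$ and $\tau_v=0$. So the factor in (5) is $1/\sin\theta_u$, which is the right side of (6).

For the converse, take $\rho,c>0$ and $0<b<\omega_0^2$, and put

$$x=\rho(s^2+b),\qquad y=s+c,\qquad p=(s+a)x+sXy .$$

The quartic $p$ has positive coefficients, and

$$p(j\omega)=\bigl[\rho a(b-\omega^2)-\omega^2(\omega_0^2-\omega^2)\bigr]+j\omega\bigl[\rho(b-\omega^2)+c(\omega_0^2-\omega^2)\bigr].$$

The positive zero of the imaginary part lies in $(\sqrt b,\omega_0)$, where the real part is negative. By the Hermite–Biehler theorem, $p\in H$. As $x$ is even, we have a seed for $(u,v)$ of degree four.

Put $Q=(s+a)/(s(s+c))$. At $j\omega_0$ we have $vy/p=1/(xQ)$ and $r/p=\rho/x+1/(xQ)$, with $x$ real. So (4) gives

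$$\Lambda=\frac1{|\sin\arg Q(j\omega_0)|}=\frac1{\cos\bigl(\arctan(\omega_0/a)-\arctan(\omega_0/c)\bigr)} .$$

This tends to $\sqrt{1+a^2/\omega_0^2}$ as $c\to0$, and to $\sqrt{1+\omega_0^2/a^2}$ as $c\to\infty$.

Fix $c$ and $\sigma>0$. From

$$\frac1{R(j\omega)}=1+\rho\,\frac{b-\omega^2}{\omega_0^2-\omega^2}\,Q(j\omega)$$

we get $|R(j\omega)|\le1/|\sin\arg Q(j\omega)|$. This bound does not depend on $b$ or $\rho$, and it is below $1+\sigma$ outside some interval $[\omega_1,\omega_2]\subset(0,\infty)$. Choose $b<\min(\omega_0^2,\omega_1^2)$, and then choose $\rho$ so large that $|R|\le1$ on that interval. Then $\|R\|_\infty\le1+\sigma$. Lemma 2.4 now gives the required families, and Theorem 2.1 shows that they are robustly stabilized. ∎

Our last example shows that $1<\kappa(C)<\infty$ occurs, and that Theorem 2.3 needs its hypothesis on the poles.

**Example 2.1**

Let $u=(s^2+\frac54s+1)(1-s)^3$. With $z=\omega+1/\omega$,

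$$\nu_u=\frac{117-28z^2}{z(16z^2-39)} .$$

So $\nu_u\le1/10$, and $\nu_u$ is positive exactly on an interval that contains $1$ and lies in $(4/5,5/4)$. Since $\theta_u(1)=\pi/4$, on this interval $\theta_u\ge\pi/4-\frac1{10}\log\frac54>\frac34$. Hence $u$ satisfies (R) and (E), and $\tau_u<0.15$. Theorems 2.1 and 2.3 give

$$1<\kappa(u/s^5)<1.012 .$$

Now take $v=(s-2)^5$, so that $\nu_v<0$. Suppose that $|S(j\omega)|>M_K$ for some member of some family. By the proof of Theorem 2.1, this happens on a Kharitonov segment with $f$ fixed, and $\omega\in(4/5,5/4)$. Lemma 2.3 applies both to $N=vf/M_K$ and to the polynomial $N(s)(s+2)/(s-2)$. By the last inequality in (1), both phases are within $9^\circ$ of multiples of $90^\circ$. But modulo $180^\circ$ they differ by $2\arctan(\omega/2)\in(43^\circ,65^\circ)$, which is a contradiction. Thus

$$\kappa\bigl(u/(s-2)^5\bigr)=1,$$

although the phase of $u$ increases near $\omega=1$.

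## 3 Conclusions

For a fixed proper controller, the Kharitonov plants bound the worst-case sensitivity of all strictly proper interval plants exactly when (R) and (E) hold for its numerator and denominator. Condition (E) is not needed for robust stability, and the usual first-order compensators violate it. For them the vertex test gives the frequency-dependent guarantee (5), which is sharp for PI control with a left half plane zero. We have not shown that (5) is sharp for general controllers, and we have not characterized $\kappa(C)=1$ for controllers with poles in the open right half plane.
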